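\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\lo}{\underline{\lambda}}
\newcommand{\hi}{\overline{\lambda}}

\title{Minimax Limits of Instrumental Variable Estimation of Hazard Ratios under Informative Treatment Switching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When patients switch treatment for undocumented reasons, the initial treatment can serve as an instrumental variable, and it yields root-$n$ estimation of a structural hazard difference. We show that this guarantee does not extend to the corresponding structural hazard ratio, and we determine what can be achieved instead. We consider $n$ patients, $M$ equally spaced visits, switching probabilities of order at most $1/M$ per visit, and hazards that are bounded above and below but depend arbitrarily on treatment history. Without baseline covariates, we find the minimax rate for every $M$ up to a factor $(\log n)^{2/5}$. The root-$n$ rate is attainable if and only if $M=O\{(\log n/\log\log n)^2\}$, whereas for the hazard difference it is attainable for all $M$. When $M\ge n^{1+\zeta}$ for a fixed $\zeta>0$, the rate is exactly $n^{-2/5}$, even if no patient switches more than once. The upper bounds come from a product-limit weighted score restricted to early follow-up. With baseline covariates, a doubly robust score attains $n^{-2/5}$ whenever the initial propensity score and the untreated hazard are estimated at rate $n^{-1/5}$.
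\end{abstract}

\section{Introduction}

Patients in routine care often change therapy because of a prognosis that the health record does not capture. Comparisons by treatment received are then confounded, while comparisons by initial treatment mix the effects of the two therapies. Instrumental variable (IV) methods address both problems, because they require adjustment for confounding only at baseline.

Several such methods work on the additive hazard scale. \citet{M17} developed IV estimation under a structural cumulative survival model (SCSM) for a point exposure. \citet{YT23} extended it to switching in trials, and \citet{Mi23} gave a doubly robust version. Recently \citet{L26} proposed DRIVE, which uses the initial treatment of an observational study as the instrument. DRIVE estimates a constant hazard difference at the root-$n$ rate. It needs no model for the times of switching or for the prognosis of those who switch, and the grid of visits serves only as an approximation to continuous time.

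Clinical studies more often report hazard ratios, so it is natural to ask whether the same guarantees hold on that scale. For a point exposure, IV estimators of hazard ratios are available \citep{Lo05,Ma14,M19,W23}. It is also known that nonlinear structural models call for an auxiliary model of the outcome given the exposure \citep{VG03}, and that known randomization probabilities do not remove this need in the logistic case \citep{RR04}. Under switching, the exposure is a whole treatment history, and the auxiliary model becomes very large. On the other hand, the instrument of \citet{L26} agrees with the treatment at time zero, so little has to be modeled early in follow-up. To our knowledge, no minimax lower bound or rate-optimal estimator has been given for this problem.

Our arguments use ideas from two other literatures. \citet{RR97} showed how rough nuisance functions obstruct the estimation of causal parameters. \citet{Z24} quantified this for an average treatment effect with many discrete confounder levels, using the duality between moment matching and polynomial approximation \citep{LNS99,WY16}. We use the same duality, with treatment histories as the levels. Separately, short durations are the standard source of information in mixed proportional hazards models, where they lead to rates slower than root-$n$ \citep{Ho90,I96,H99}. In our problem the root-$n$ rate is attainable when nobody switches, so the whole loss is due to switching.

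In this paper, we replace the hazard difference in the SCSM by a hazard ratio and keep the IV conditions. We assume bounded hazards and a bounded switching intensity, but no smoothness. Our contributions are as follows.
\begin{enumerate}
\item In the model without covariates, we give an explicit rate in $n$ and the number of visits $M$, an estimator that attains it, and a lower bound that matches it up to $(\log n)^{2/5}$.
\item We remove the logarithmic gap when visits are few and when they are many. This gives the exact order $(\log n/\log\log n)^2$ of the largest $M$ that permits root-$n$ estimation, and the exact rate $n^{-2/5}$ on fine grids.
\item With covariates, we attain $n^{-2/5}$ using only the two nuisance functions of DRIVE, each estimated at rate $n^{-1/5}$.
\end{enumerate}

Section~\ref{s:set} describes the model and its identification. Section~\ref{s:est} defines the estimators, Section~\ref{s:th} states the bounds, and Section~\ref{s:dis} discusses their scope. All proofs are in the Supplementary Materials that follow the main text.

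\section{Setting and identification}\label{s:set}

\subsection{Notation for observed data}

We observe $n$ independent patients on $[0,1]$ and omit the patient index. Treatment $D(t)\in\{0,1\}$ is constant on each window $[t_m,t_{m+1})$, where $t_m=m/M$, and $\bar D(t)$ is its history. The instrument is $Z=D(0)$, the baseline covariates are $L$, and $\pi(L)=\Prob(Z=1\mid L)$. The event and censoring times are $T$ and $C$. We write $N(t)=\ind(T\le t,\,T\le C)$ and $Y(t)=\ind(T\wedge C\ge t)$. Treatment is recorded while the patient is at risk.

A \emph{path} is a treatment sequence $\omega\in\{0,1\}^M$, viewed as a step function $\omega(t)$. Its \emph{history} at time $t$ is its restriction $\omega_{|t}$ to $[0,t]$. Let $\lambda(t\mid\omega,L)$ be the hazard of $T$ given $L$ and $\bar D(t)=\omega_{|t}$. Let $Q_z(\cdot\mid L)$ be the law of a path that starts at $z$ and switches at each visit with the observed probability of switching given $L$, the history and survival to that visit.

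Given $Z=z$ and $L$, the uncensored data can be generated by drawing $\omega$ from $Q_z$, drawing $T$ with hazard $\lambda(\cdot\mid\omega,L)$, and revealing $\omega$ up to $T$. This is a factorization of the likelihood and involves no causal assumption. Informative switching allows $\lambda$ to depend on the whole history. We suppress $L$ when convenient.

\subsection{Potential outcomes and the structural hazard ratio}

Let $T^{(m)}$ be the event time had the patient received the observed treatment until $t_{m+1}$ and control afterwards. Thus $T^{(-1)}$ is the event time under control throughout. Let $\mathcal H_m$ stand for conditioning on $\bar D(t_m)$, $L$ and $T\ge t_m$. The SCSM of \citet{L26} is
\begin{equation}\label{e:add}
\frac{\Prob(T^{(m)}>t\mid\mathcal H_m)}{\Prob(T^{(m-1)}>t\mid\mathcal H_m)}
=\exp\Big\{-D(t_m)\int_{t_m}^{t\wedge t_{m+1}}\theta\,ds\Big\},\qquad t_m\le t<1.
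\end{equation}
A last window of treatment adds $\theta$ to the hazard in that window and leaves later hazards unchanged. We study the model in which it instead \emph{multiplies} the hazard in that window by $e^\theta$. With $\gamma=e^{-\theta}$, this reads
\begin{equation}\label{e:mult}
\frac{\Prob(T^{(m)}>t\mid\mathcal H_m)}{\Prob(T^{(m-1)}>t\mid\mathcal H_m)}
=\exp\Big\{-D(t_m)\int_{t_m}^{t\wedge t_{m+1}}(1-\gamma)\lambda(s\mid\bar D,L)\,ds\Big\}.
\end{equation}
For $M=1$ this is a structural Cox model for a point exposure.

We impose either model for $m=0,\dots,M-1$, so that treatment counts from time zero, as it does in the DRIVE score. The exclusion restriction is expressed by indexing potential outcomes by treatment received and not separately by $Z$.

\subsection{Assumptions and identification through a weighted score}

\begin{assumption}[Causal setting]\label{a:causal}\leavevmode
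\begin{enumerate}[label=(\roman*)]
\item \textbf{Cumulative consistency}: $T^{(m)}\wedge t_{m+1}=T\wedge t_{m+1}$ for all $m$.
\item \textbf{Non-informative censoring}: given $L$, $C$ is independent of the treatment process and of all event times.
\item \textbf{Independence}: given $L$, $Z$ is independent of $T^{(-1)}$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Bounds]\label{a:bound}
There are fixed constants $0<\lo<\hi$, $\rho>0$, $\bar\theta>0$ and $0<\varepsilon<1/2$ for which the following hold.
\begin{enumerate}[label=(\roman*)]
\item \textbf{Hazards}: $\lo\le\lambda(t\mid\omega,L)\le\hi$.
\item \textbf{Switching}: given $L$, the history and survival, the probability of switching at any visit is at most $\rho/M$.
\item \textbf{Positivity}: $\varepsilon\le\pi(L)\le1-\varepsilon$, and $G(t\mid L)=\Prob(C\ge t\mid L)\ge\varepsilon$ for $t\le1$.
\item \textbf{Effect}: $|\theta|\le\bar\theta$.
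\end{enumerate}
\end{assumption}

Assumption~\ref{a:causal} follows \citet{L26}. Assumption~\ref{a:bound} is additional. Our upper bounds need it, and imposing it makes our lower bounds stronger. By (ii), a path drawn from $Q_z$ has switched by time $t$ with probability at most $\rho t$, so no separate relevance condition is required.

Throughout, $\Gamma=[e^{-\bar\theta},e^{\bar\theta}]$. Unless stated otherwise, the constants in $\lesssim$, $\asymp$ and $O(\cdot)$, and the small constant $h_0>0$, depend only on those of Assumption~\ref{a:bound}. They do not depend on $M$.

\begin{lemma}\label{l:id}
Under model~\eqref{e:mult} and Assumptions~\ref{a:causal} and~\ref{a:bound}, the function
\begin{equation}\label{e:S}
S_z(t\mid L)=\E_{Q_z}\exp\Big\{-\int_0^t\gamma^{\omega(s)}\lambda(s\mid\omega,L)\,ds\Big\}
\end{equation}
equals $\Prob(T^{(-1)}>t\mid L)$ for both $z=0$ and $z=1$. Conversely, suppose that an observed law with non-informative censoring satisfies Assumption~\ref{a:bound} and $S_0=S_1$ on $[0,1)$. Then it arises from potential outcomes that satisfy \eqref{e:mult} and Assumption~\ref{a:causal}.
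\end{lemma}

For a candidate value $g$ of $\gamma$ and a horizon $h$, define
\begin{equation}\label{e:score}
\begin{gathered}
w(t;\omega,g)=\exp\Big\{(1-g)\int_0^t\omega(s)\lambda(s\mid\omega)\,ds\Big\},\\
\Psi_z(g)=\E\Big\{\int_0^h w(t;\bar D,g)\,g^{D(t)}\,dN(t)\ \Big|\ Z=z\Big\}.
\end{gathered}
\end{equation}

\begin{lemma}\label{l:score}
Suppose that model~\eqref{e:mult} and Assumptions~\ref{a:causal} and~\ref{a:bound} hold without covariates, and let $h\le h_0$. Then $\Psi_1(\gamma)=\Psi_0(\gamma)$, and $\Psi_1'-\Psi_0'\ge\varepsilon\lo h/2$ on $\Gamma$.
\end{lemma}

The hazard ratio is therefore identified for every $M$. The difficulty lies in the weight. DRIVE uses $\exp\{\theta\int_0^tD(s)\,ds\}$, a known function of $\theta$ and the data. The weight $w$ involves the unknown hazard along the patient's own treatment history.

\section{Estimation methods}\label{s:est}

Both estimators split the data into a training sample of size $\lfloor n/2\rfloor$ and an evaluation sample.

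\subsection{Estimation with product-limit weights}\label{s:pl}

Suppose that there are no covariates. For a history $v$, let $Y_v(t)$ be the number of training patients at risk at $t$ with history $v$, and let $N_v$ count their events. With $0/0=0$, set
\begin{equation}\label{e:what}
\hat w(t;\omega,g)=\prod_{s<t}\Big\{1+(1-g)\,\omega(s)\,
\frac{dN_{\omega_{|s}}(s)}{Y_{\omega_{|s}}(s)}\Big\}.
\end{equation}
Let $\hat\Psi_z(g)$ be the average of $\int_0^h\hat w(t;\bar D,g)g^{D(t)}dN(t)$ over evaluation patients with $Z=z$, or zero if there are none. Let $\hat\gamma$ minimize $|\hat\Psi_1-\hat\Psi_0|$ over $\Gamma$, and put $\hat\theta_{\rm PL}=-\log\hat\gamma$.

Like the Kaplan--Meier estimator, the product \eqref{e:what} is biased only through empty risk sets. A short horizon $h$ limits the number of histories for which this happens.

\subsection{ML estimation}\label{s:ml}

With covariates, let $\lambda_0(t\mid L)$ be the hazard of $T^{(-1)}$ given $L$. Let $\hat\pi$ and $\hat\lambda_0$ be any machine learning (ML) estimates from the training sample, with $\varepsilon\le\hat\pi\le1-\varepsilon$ and $0\le\hat\lambda_0\le e^{\bar\theta}\hi$. We omit the weight and use
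\begin{equation}\label{e:ml}
\Phi(g)=\{Z-\hat\pi(L)\}\int_0^h\big\{g^{D(t)}dN(t)-Y(t)\hat\lambda_0(t\mid L)\,dt\big\}.
\end{equation}
This is a multiplicative version of the DRIVE score, related also to the IV estimating equation of \citet{Ma14}. It is affine in $g$. Let $\hat\gamma$ minimize the absolute value of its evaluation-sample average over $\Gamma$, and put $\hat\theta_{\rm ML}=-\log\hat\gamma$.

\section{Theoretical Results}\label{s:th}

\subsection{Minimax rate}

Let $\mathcal P_M$ be the set of laws without covariates that satisfy model~\eqref{e:mult} and Assumptions~\ref{a:causal} and~\ref{a:bound}. The minimax risk is
\[
R(n,M)=\inf_{\hat\theta}\sup_{P\in\mathcal P_M}\E_P|\hat\theta-\theta|.
\]
A lower bound on $R(n,M)$ also applies to any model with covariates that contains $\mathcal P_M$. For comparison, we first record that the root-$n$ rate of \citet{L26} holds uniformly over grids under our assumptions.

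\begin{proposition}\label{p:add}
Under the additive model~\eqref{e:add} and Assumptions~\ref{a:causal} and~\ref{a:bound} without covariates, there is an estimator with $\E|\hat\theta-\theta|\lesssim n^{-1/2}$ for every $M$.
\end{proposition}

For the hazard ratio, the sample size is in effect divided by the factor
\begin{equation}\label{e:F}
F(n,M)=\max\Big\{1,\ \max_{k\ge1}f_k\Big\},\qquad
f_k=\frac1k\,\min\Big(n,\frac{M^{2k}}n\Big)^{1/(2k+3)}.
\end{equation}
The term $f_k$ comes from patients who switch $k$ times.

\begin{theorem}\label{t:main}
There are constants $n_0$ and $h_1>0$ such that, for all $n\ge n_0$ and all $M\ge1$,
\[
(\log n)^{-2/5}\sqrt{\frac{F(n,M)}n}\ \lesssim\ R(n,M)\ \lesssim\ \sqrt{\frac{F(n,M)}n}.
\]
The upper bound is attained by $\hat\theta_{\rm PL}$ with $h=h_1/F(n,M)$. The logarithmic factor can be deleted in either of the following cases:
\begin{enumerate}[label=(\alph*)]
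\item $\log M\le\log n/\log\log n$;
\item $M\ge n^{1+\zeta}$ for a fixed $\zeta>0$, on which the constants then depend.
\end{enumerate}
In case (b), the lower bound holds over the laws in which patients switch at most once, and only from control to treatment.
\end{theorem}

\begin{corollary}\label{c:main}
Let $M=M_n$ and $n\to\infty$.
\begin{enumerate}[label=(\roman*)]
\item $\sqrt n\,R(n,M)$ is bounded if and only if $M/(\log n/\log\log n)^2$ is bounded.
\item If $(\log M)^2\le\log n$, then
$R(n,M)\asymp n^{-1/2}\max\{1,\ M^{1/4}(\log M/\log n)^{1/2}\}$.
\item If $M=\lfloor n^\alpha\rfloor$ for a fixed $\alpha>0$, then $R(n,M)=n^{-r(\alpha)+o(1)}$, where
\[
r(\alpha)=\frac12-\max_{k\ge1}\frac{\min(1,\,2k\alpha-1)}{4k+6}<\frac12 .
\]
\item If $M\ge n^{1+\zeta}$ for a fixed $\zeta>0$, then $R(n,M)\asymp n^{-2/5}$.
\end{enumerate}
\end{corollary}

\begin{table}[ht]
\centering
\caption{The minimax exponent $r(\alpha)$ for the hazard ratio with $M=\lfloor n^\alpha\rfloor$ visits.}\label{tab}
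\medskip
\begin{tabular}{lccccc}
\toprule
$\alpha$ & $[1/3,4/9]$ & $[4/9,1/2]$ & $[1/2,6/7]$ & $[6/7,1]$ & $[1,\infty)$\\
\midrule
$r(\alpha)$ & $4/9$ & $(4-2\alpha)/7$ & $3/7$ & $(3-\alpha)/5$ & $2/5$\\
Least favorable $k$ & 3 & 2 & 2 & 1 & 1\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab} displays the exponent, which has the following explanation. Under \eqref{e:mult}, removing the treatment effect raises a survival probability to the power $\gamma$. If a history is too rare to be seen repeatedly, the data reveal only an average of survival probabilities over such histories. This does not determine the average of their $\gamma$th powers.

On a fine grid, a fraction of order $h$ has switched by time $h$, and their survival probabilities can have variance of order $h^2$. The untreated survival is thus ambiguous to order $h^3$, and the effect to order $h^2$. Balancing this against the sampling error $(nh)^{-1/2}$ gives $n^{-2/5}$, although no smoothness is assumed. On coarser grids only histories with several switches are rare, which produces the steps in the table.

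To prove the lower bound, we must make the two hypotheses indistinguishable over the whole follow-up, while the IV restriction holds exactly at every time. We build heterogeneity among rare histories that grows at just the speed needed to cancel a change in $\theta$ after time $h$. The construction is in Section~\ref{s:lower}.

\subsection{ML-based estimator}

Conditionally on the training sample, define
\[
e_\pi^2=\E\{\hat\pi(L)-\pi(L)\}^2,\qquad
e_\lambda^2=\frac1h\int_0^h\E\{\hat\lambda_0(t\mid L)-\lambda_0(t\mid L)\}^2dt .
\]

\begin{theorem}\label{t:ml}
Under model~\eqref{e:mult} and Assumptions~\ref{a:causal} and~\ref{a:bound}, for every $M$ and every $h\le h_0$,
\[
\E\big(|\hat\theta_{\rm ML}-\theta|\ \big|\ \text{training sample}\big)
\lesssim (nh)^{-1/2}+h^2+(e_\pi+h)\,e_\lambda .
\]
In particular, let $h\asymp n^{-1/5}$. Then $\hat\theta_{\rm ML}$ is consistent if either $e_\pi$ or $e_\lambda$ is $o_p(1)$, and its error is $O_p(n^{-2/5})$ if both are $O_p(n^{-1/5})$.
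\end{theorem}

Double robustness thus carries over to the ratio scale. When $M\ge n^{1+\zeta}$, no method can make better use of nuisance estimates of this quality. Indeed, the laws in the proof of Theorem~\ref{t:main}(b) have $\pi=1/2$ and $\lambda_0=u+O(n^{-1/5})$ for a fixed constant $u$. The lower bound therefore holds even if such estimates are supplied in advance.

\section{Discussion}\label{s:dis}

DRIVE attains the root-$n$ rate without any model for prognosis after switching. Our results show that this property does not survive the change from a hazard difference to a hazard ratio, unless the number of visits is at most of order $(\log n/\log\log n)^2$. Beyond that point, a method with a uniform root-$n$ guarantee for the ratio must use restrictions beyond Assumptions~\ref{a:causal} and~\ref{a:bound}, such as a model for how prognosis depends on the switching times. Without them, a vanishing initial portion of follow-up already gives the best rate, up to the logarithmic factor in Theorem~\ref{t:main}.

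The results have several limits. They concern the structural ratio \eqref{e:mult}, and make no claim about marginal hazard ratios or about the accelerated failure time model of \citet{RT91}. They describe worst-case orders of magnitude, so the threshold for $M$ is not a numerical rule for a given study. Theorem~\ref{t:main} leaves a gap of at most $(\log n)^{2/5}$ outside cases (a) and (b). We have not determined the rate when hazards are smooth in time or in the switching times, and we have not constructed confidence intervals.

\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}{\Large\bf Supplementary Materials}\end{center}

\section{Proofs of Lemmas~\ref{l:id} and~\ref{l:score}}

\begin{proof}[Proof of Lemma~\ref{l:id}]
We show by backward induction on $m$ that, for $t_m\le t<1$,
\begin{equation}\label{e:ind}
\Prob(T^{(m-1)}>t\mid\mathcal H_m)
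=\E_{Q_Z}\Big[\exp\Big\{-\int_{t_m}^t\gamma^{\omega(s)}\lambda(s\mid\omega)\,ds\Big\}\ \Big|\ \omega_{|t_m}=\bar D(t_m)\Big].
\end{equation}
By consistency, $T^{(m)}$ has hazard $\lambda$ on $[t_m,t_{m+1})$ given $\mathcal H_m$. If $m<M-1$, its conditional survival beyond $t_{m+1}$ is the average over $D(t_{m+1})$ of \eqref{e:ind} at $m+1$. Model~\eqref{e:mult} replaces $\lambda$ by $\gamma^{D(t_m)}\lambda$ on the first window and changes nothing else. This gives \eqref{e:ind}. Taking $m=0$ and using independence proves the first claim.

For the converse, extend all hazards by the value one after time $1$. Put $T^{(M-1)}=T$, and define $T^{(m-1)}$ for $m=M-1,\dots,0$ as follows. If $T<t_m$, let $T^{(m-1)}=T$. Otherwise, given $\mathcal H_m$, the variable $T^{(m)}$ has a positive bounded hazard on $[t_m,\infty)$. Multiplying this hazard by $\gamma^{D(t_m)}$ on $[t_m,t_{m+1})$ defines a second law on $[t_m,\infty)$. Let $T^{(m-1)}$ be the image of $T^{(m)}$ under the increasing map that takes the first law to the second.

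This map is the identity when $D(t_m)=0$, which is when the two regimes coincide. Consistency and \eqref{e:mult} hold by construction, and the construction does not involve $C$. By \eqref{e:ind}, given $Z=z$ and $L$, the variable $T^{(-1)}$ has survival function $S_z$ on $[0,1)$, and it has hazard one afterwards. It is therefore independent of $Z$ given $L$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:score}]
By non-informative censoring,
\[
\Psi_z(g)=\int_0^hG(t)\,\E_{Q_z}\Big[g^{\omega(t)}\lambda(t\mid\omega)
\exp\Big\{-\int_0^tg^{\omega(s)}\lambda(s\mid\omega)\,ds\Big\}\Big]dt .
\]
At $g=\gamma$ this is $-\int_0^hG\,dS_z$, which does not depend on $z$. Differentiating gives
\[
\Psi_z'(g)=\int_0^hG(t)\,\E_{Q_z}\{\omega(t)\lambda(t\mid\omega)\}\,dt+O(h^2).
\]
Since $Q_z\{\omega(t)\ne z\}\le\rho t$, we obtain $\Psi_1'-\Psi_0'\ge\varepsilon\lo h-O(h^2)$.
\end{proof}

\section{Proofs of the upper bounds}

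For complex $g$ and $x\in\{0,1\}$, the symbol $g^x$ means $1+(g-1)x$.

\begin{lemma}\label{l:inv}
Let $\Gamma'\subset[1-r,r-1]$ be a compact interval. Let $\Psi$ be entire and real on $\Gamma'$, with a zero $\gamma\in\Gamma'$ and $|\Psi'|\ge s>0$ on $\Gamma'$. Let $\hat\Psi$ be a random entire function with $\E|\hat\Psi(g)-\Psi(g)|\le\beta$ whenever $|g|=r$. Then a minimizer $\hat\gamma$ of $|\hat\Psi|$ over $\Gamma'$ satisfies $\E|\hat\gamma-\gamma|\le2r\beta/s$.
\end{lemma}

\begin{proof}
Cauchy's integral formula gives $\E\sup_{\Gamma'}|\hat\Psi-\Psi|\le r\beta$. Since $|\hat\Psi(\hat\gamma)|\le|\hat\Psi(\gamma)|$, we also have $s|\hat\gamma-\gamma|\le|\Psi(\hat\gamma)|\le2\sup_{\Gamma'}|\hat\Psi-\Psi|$.
\end{proof}

\subsection{Upper bound in Theorem~\ref{t:main}}

We first prove that, for $h\le h_0$,
\begin{equation}\label{e:up}
\E|\hat\theta_{\rm PL}-\theta|\lesssim(nh)^{-1/2}+hU(h),\qquad
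U(h)=\sum_{k\ge0}\frac{(Mh)^k}{k!}\min\Big\{\Big(\frac\rho M\Big)^k,\frac1n\Big\}.
\end{equation}
Fix $z$ and a complex $g$ with $|g|=e^{\bar\theta}+1$, and drop $g$ from the weights. By Lemmas~\ref{l:score} and~\ref{l:inv}, it suffices to show that
\begin{equation}\label{e:goal}
\E|\hat\Psi_z(g)-\Psi_z(g)|\lesssim\sqrt{h/n}+h^2U(h).
\end{equation}

\emph{Step 1: moments of the weights.}
Let $p_v(t)$ be the probability of being at risk at $t$ with history $v$. Then $Y_v(t)$ is binomial with parameters $n'=\lfloor n/2\rfloor$ and $p_v(t)$. The processes $\mathsf M_v=N_v-\int Y_v(s)\lambda(s\mid v)\,ds$ are orthogonal martingales in the filtration of the training sample. Events occur at visit times with probability zero, so the values of integrands at those times are immaterial.

Along a fixed path, $|\hat w|^4$ jumps at rate at most $\hi Y_v$. Each jump multiplies it by at most $(1+|1-g|/Y_v)^4=1+O(1/Y_v)$. Gronwall's inequality gives
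\begin{equation}\label{e:mom}
\sup_{t,\omega}\E|\hat w(t;\omega)|^4\lesssim1 .
\end{equation}

\emph{Step 2: the evaluation sample.}
Given the training sample, a summand of $\hat\Psi_z$ has mean
\[
\tilde\Psi_z=\int_0^h\E_{Q_z}\{\hat w(t;\omega)\,\chi(t,\omega)\}\,dt,\qquad
\chi(t,\omega)=G(t)\,g^{\omega(t)}\lambda(t\mid\omega)\,e^{-\int_0^t\lambda(s\mid\omega)ds}.
\]
The same formula with $w$ in place of $\hat w$ gives $\Psi_z$. Because $N$ jumps at most once, \eqref{e:mom} shows that a summand has second moment $O(h)$. The number $n_z$ of summands satisfies $\E\{\ind(n_z>0)/n_z\}\lesssim1/n$ and $\Prob(n_z=0)\lesssim1/n$. Hence $\E|\hat\Psi_z-\tilde\Psi_z|\lesssim\sqrt{h/n}$.

\emph{Step 3: the training sample.}
Differentiating $\hat w/w$ gives Duhamel's equation \citep{GJ90}. With $v=\omega_{|s}$ and $t$ not an event time,
\[
\hat w(t)-w(t)=(1-g)\int_0^t\frac{w(t)}{w(s)}\,\omega(s)\,\hat w(s)
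\Big\{\frac{\ind(Y_v>0)}{Y_v}\,d\mathsf M_v(s)-\ind(Y_v=0)\lambda(s\mid v)\,ds\Big\}.
\]
Insert this in $\tilde\Psi_z-\Psi_z$, integrate over $t$ first, and collect the paths that share a history at time $s$. The weight $\hat w(s;\omega)$ depends only on that history, so
\[
\tilde\Psi_z-\Psi_z=\int_0^h\sum_vK_v(s)\,\hat w(s;v)
\Big\{\frac{\ind(Y_v>0)}{Y_v}\,d\mathsf M_v(s)-\ind(Y_v=0)\lambda(s\mid v)\,ds\Big\}.
\]
Here the sum is over histories at time $s$ that start at $z$, and $K_v$ is deterministic with $|K_v(s)|\lesssim hQ_z(v)$. Since $p_v(s)\ge\varepsilon^2e^{-\hi}Q_z(v)$, we have $|K_v(s)|\lesssim hp_v(s)$.

For the martingale part, note that
\[
\E\frac{\ind(Y_v>0)}{Y_v^2}\le\E\frac6{(Y_v+1)(Y_v+2)}\le\frac6{(n'p_v)^2}.
\]
By orthogonality, \eqref{e:mom} and the Cauchy--Schwarz inequality, its second moment is at most a constant times
\[
h^2\int_0^h\sum_v\frac{p_v(s)^2}{np_v(s)}\,ds\le\frac{h^3}n .
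\]
By \eqref{e:mom} and Cauchy--Schwarz again, the other part has expected modulus at most a constant times
\[
h\int_0^h\sum_vp_v(1-p_v)^{n'/2}ds\lesssim h\int_0^h\sum_v\min(p_v,1/n)\,ds\le h^2U(h).
\]
The last step holds because at any time $s\le h$ there are at most $(Mh)^k/k!$ histories with $k$ switches, each with $p_v\le(\rho/M)^k$. This proves \eqref{e:goal} and \eqref{e:up}.

\emph{Step 4: the horizon.}
Put $a_k=\min(1,M^k/n)$, so that
\begin{equation}\label{e:fk}
f_k=k^{-1}(na_k^2)^{1/(2k+3)} .
\end{equation}
Let $\rho_1=\max(\rho,1)$, $h_1=\min\{h_0,1/(2e\rho_1)\}$ and $h=h_1/F(n,M)$. Since $h\le h_1/f_k$, we have $a_k\le n^{-1/2}(h_1k/h)^{k+3/2}$. For $k\ge1$, the $k$th term of $hU(h)$ is therefore at most
\[
\frac{h(\rho_1h)^ka_k}{k!}\le(nh)^{-1/2}k^{3/2}(e\rho_1h_1)^k\le(nh)^{-1/2}k^{3/2}2^{-k}.
\]
The term $k=0$ is $h/n$. Thus $hU(h)\lesssim(nh)^{-1/2}$, and \eqref{e:up} gives the upper bound.\qed

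\subsection{Proof of Proposition~\ref{p:add}}

Let $A(t)=\int_0^tD(s)\,ds$, and use the DRIVE moment
\begin{align*}
\Psi^{\rm a}_z(\vartheta)&=\E\Big[\int_0^he^{\vartheta A(t)}\{dN(t)-\vartheta D(t)Y(t)\,dt\}\ \Big|\ Z=z\Big]\\
&=\int_0^hG(t)\,\E_{Q_z}\Big[\{\lambda(t\mid\omega)-\vartheta\omega(t)\}\,
e^{-\int_0^t\{\lambda(s\mid\omega)-\vartheta\omega(s)\}ds}\Big]dt .
\end{align*}
The induction \eqref{e:ind}, with $\lambda-\theta\omega$ in place of $\gamma^\omega\lambda$, gives $\Psi^{\rm a}_0(\theta)=\Psi^{\rm a}_1(\theta)$. The derivative of $\Psi^{\rm a}_0-\Psi^{\rm a}_1$ on $[-\bar\theta,\bar\theta]$ is at least $\varepsilon h-O(h^2)$. Fix a small constant $h$. The sample versions are averages of entire functions that are uniformly bounded on $|\vartheta|=\bar\theta+1$. Lemma~\ref{l:inv} applies with $\beta\lesssim n^{-1/2}$.\qed

\subsection{Proof of Theorem~\ref{t:ml}}

Condition on the training sample. Let $\E_t$ denote expectation given $Z$, $L$ and $Y(t)=1$. Put $X=\gamma^{D(t)}\lambda(t\mid\bar D,L)$ and $w=w(t;\bar D,\gamma)$. Differentiating \eqref{e:S} gives $\lambda_0(t\mid L)=\E_t(wX)/\E_tw$ for almost every $t$. Hence
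\[
\lambda_0(t\mid L)-\E_tX=\operatorname{Cov}_t(w,X)/\E_tw .
\]
Subtract from $w$ and $X$ their values on the history without a switch. The differences are $O(t)$ and $O(1)$, respectively. Both vanish unless the patient has switched, which has conditional probability at most $e^{\hi}\rho t$. The covariance is thus $O(t^2)$, and
\[
\E\Phi(\gamma)=\int_0^h\E\big[\{Z-\hat\pi(L)\}Y(t)\{\lambda_0(t\mid L)-\hat\lambda_0(t\mid L)\}\big]dt+O(h^3).
\]
Moreover $\E[\{Z-\hat\pi(L)\}Y(t)\mid L]=G(t\mid L)\{\pi(L)-\hat\pi(L)+O(t)\}$. The Cauchy--Schwarz inequality gives $|\E\Phi(\gamma)|\lesssim h(e_\pi+h)e_\lambda+h^3$.

The slope of $\E\Phi(g)$ is
\[
\E\Big[\{Z-\hat\pi(L)\}\int_0^hD\,dN\Big]\ge\varepsilon^3\lo h-O(h^2)\gtrsim h .
\]
For bounded $g$ we have $\E|\Phi(g)|^2\lesssim h$. Apply Lemma~\ref{l:inv} with $\Psi(g)=\E\Phi(g)-\E\Phi(\gamma)$ and $\beta\lesssim\sqrt{h/n}+|\E\Phi(\gamma)|$. This proves the bound. The remaining claims follow because $e_\pi$ and $e_\lambda$ are bounded.\qed

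\section{Proof of the lower bounds in Theorem~\ref{t:main}}\label{s:lower}

Decreasing $\rho$ shrinks the model, so we may assume $\rho\le1$. Fix $\gamma_0$ and $u$ with
\[
1<\gamma_0<e^{\bar\theta},\qquad \lo<u/\gamma_0<u<\hi .
\]
All laws below have $\pi=1/2$ and no censoring before time $1$.

We use two standard facts \citep[Chapter 2]{T09}. First, suppose that two priors are supported on laws with effects $\theta_0$ and $\theta_1$, and that the resulting mixtures of $n$-sample laws have total variation distance at most $1/2$. Then $R(n,M)\ge|\theta_1-\theta_0|/4$. Second, the Kullback--Leibler divergence between the laws of $T\wedge1$ under hazards $\mu,\tilde\mu\ge\lo$ is at most $\lo^{-1}\int_0^1(\mu-\tilde\mu)^2$. By Pinsker's inequality, replacing $\mu$ by $\tilde\mu$ in an arm without switching moves the $n$-sample law by at most
\begin{equation}\label{e:pinsker}
O\big(\sqrt n\,\|\mu-\tilde\mu\|_{L^2[0,1]}\big)
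\end{equation}
in total variation.

For laws without switching, with hazards $u$ and $u/\gamma$ in the two arms, these facts give
\begin{equation}\label{e:par}
R(n,M)\gtrsim n^{-1/2}.
\end{equation}

\subsection{Two priors with matching moments}

The next lemma is an instance of the duality argument of \citet{LNS99}.

\begin{lemma}\label{l:prior}
For every integer $d\ge1$ there are laws $\nu_0,\nu_1$ of $(x,\xi)\in[0,1]\times\{-1,0,1\}$ with the following properties. Under each, $\xi$ is symmetric given $x$. Every polynomial of degree at most $d$ in $(x,x\xi)$ has the same mean under both. Finally,
\[
\kappa:=\E_{\nu_1}(x\xi^2)-\E_{\nu_0}(x\xi^2)\ge1/(2d^2).
\]
\end{lemma}

\begin{proof}
Markov's inequality states that $\max_{[0,1]}|P'|\le2d^2\max_{[0,1]}|P|$ for polynomials $P$ of degree at most $d$. Applied at $0$, it shows that the distance $\kappa$ in $C[0,1]$ from $x$ to the span of $x^2,\dots,x^d$ is at least $1/(2d^2)$. By the Hahn--Banach and Riesz theorems, there is a signed measure $\sigma$ with $|\sigma|([0,1])=1$ that annihilates this span and has $\int x\,d\sigma=\kappa$.

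Let $E_1$ and $E_0$ be the positive and negative sets of $\sigma$. Under $\nu_i$, draw $x$ from $|\sigma|$, and let $\xi$ be a fair random sign if $x\in E_i$ and zero otherwise. Consider a monomial $x^r\xi^s$ with $s\le r\le d$. Its two means agree if $s=0$ and vanish if $s$ is odd. If $s\ge2$ is even, then $r\ge2$ and they differ by $\int x^rd\sigma=0$. The two means of $x\xi^2$ differ by $\int x\,d\sigma=\kappa$.
\end{proof}

\subsection{The least favorable laws}

\begin{proposition}\label{p:low}
Let $k,d\ge1$ be integers, and let $h\le h_0$ satisfy $Mh\ge4k$. Put
\[
\ell=2\Big\lfloor\frac{Mh}{2k}\Big\rfloor,\qquad
q=\min\Big(\frac\rho{2M},\,n^{-1/k}\Big),\qquad p=q^k,\qquad B=\frac{(\ell q)^k}2 .
\]
Suppose that
\begin{equation}\label{e:adm}
n(np)^d/(d+1)!\le1/4 .
\end{equation}
Then $R(n,M)\gtrsim\min\{(nh)^{-1/2},\,hB/d^2\}$, with a constant that does not depend on $k$, $d$ or $h$.
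\end{proposition}

\begin{proof}
Note that $np\le1$ and $B\le\ell q\le h/2$. Let $z=0$ if $k$ is odd and $z=1$ if $k$ is even. A patient who starts at $z$ and switches $k$ times then ends on treatment. For a small constant $c_1\le1$, set
\[
\Delta=c_1\min\{(nh)^{-1/2},\,hB\kappa\},\qquad\delta=(2z-1)\Delta,\qquad
\gamma_i=\gamma_0(1+i\delta)\quad(i=0,1).
\]
Since $\Delta\le h$, we have $\gamma_1\in\Gamma$ for small $h_0$. We construct a prior on laws with $\gamma=\gamma_i$ for each $i$. The constants below do not depend on $c_1$ or $h_0$ once these are small enough.

\emph{Step 1: switching.}
Nobody switches in arm $1-z$. For arm $z$, divide the visits $t_1,\dots,t_{k\ell}$, all of which lie in $(0,h]$, into $k$ consecutive blocks of length $\ell$. A path switches at most once in each block and never after the last block. If it passes a block without switching, it never switches again. In each of the first $k-1$ blocks, a path that has switched in all earlier blocks chooses each visit with probability $q$.

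Divide the last block into $\ell/2$ pairs of visits. A \emph{cell} $j$ consists of one visit from each of the first $k-1$ blocks and one pair. There are $J=\ell^k/2$ cells. Under hypothesis $i$, draw $(x_j,\xi_j)$ independently from $\nu_i$ for each cell. Given the first $k-1$ switching times of cell $j$, the last switch occurs at the first visit of its pair with probability $qx_j$, and at the second with probability $q(1-x_j)$.

Each cell thus contains two paths with total probability $p$, and $Jp=B$. The probabilities of paths outside the cells do not depend on the draws. The conditional probability of switching at any visit is at most $q/(1-\ell q)\le\rho/M$. Put $\xi(\omega)=\xi_j$ if $\omega$ is the first path of cell $j$, and $\xi(\omega)=0$ for all other paths.

\emph{Step 2: hazards in arm $z$.}
Let
\[
\varphi(y)=\tfrac12\{(1+y)^{\gamma_0}+(1-y)^{\gamma_0}\}-1
=\tfrac12\gamma_0(\gamma_0-1)y^2\{1+O(y^2)\}.
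\]
On a fixed interval $[0,y_0]$, the function $\sqrt\varphi$ is continuously differentiable with derivative bounded away from zero. Define $\eta(t)\ge0$ by
\begin{equation}\label{e:eta}
B\kappa\,\varphi\{\eta(t)\}=u\Delta\,(t-h)_+^2/t .
\end{equation}
We have $\Delta/(B\kappa)\le c_1h$, and $(t-h)_+/\sqrt t$ has Lipschitz constant $h^{-1/2}$. For small $c_1$, therefore, $\eta$ is well defined and Lipschitz, vanishes on $[0,h]$, and satisfies $|\eta|+|\eta'|\lesssim\sqrt{c_1}$. Under both hypotheses, set
\[
\lambda(t\mid\omega)=u\gamma_0^{-\omega(t)}-\frac{\xi(\omega)\eta'(t)}{1+\xi(\omega)\eta(t)} .
\]
This depends only on the history at $t$, because all switching is complete by time $h$. It lies in $[\lo,\hi]$ for small $c_1$. The survival function given the path is
\begin{equation}\label{e:aff}
\exp\Big\{-u\int_0^t\gamma_0^{-\omega(s)}ds\Big\}\,\{1+\xi(\omega)\eta(t)\},
\end{equation}
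which is affine in $\xi(\omega)$.

\emph{Step 3: the hazard in arm $1-z$.}
Paths with $\xi(\omega)\ne0$ are on treatment after time $h$. With $\gamma=\gamma_i$, formula \eqref{e:S} therefore gives $S_z(t)=e^{-u(1+i\delta z)t}H_i(t)$, where
\begin{equation}\label{e:H}
H_i(t)=\E_{Q_z}\Big[\exp\Big\{-ui\delta\int_0^t(\omega(s)-z)\,ds\Big\}\{1+\xi(\omega)\eta(t)\}^{\gamma_i}\Big].
\end{equation}
Give arm $1-z$ the hazard
\begin{equation}\label{e:mu}
\mu_i(t)=\gamma_i^{\,z-1}\{u(1+i\delta z)-H_i'(t)/H_i(t)\}.
\end{equation}
Then $S_0=S_1$ exactly, for every draw from the prior.

The integrand of \eqref{e:H} and its time derivative are bounded. The integrand equals one on the path without a switch, and the other paths have total probability at most $\ell q\le h/2$. Hence
\begin{equation}\label{e:Hb}
|H_i-1|+|H_i'|\lesssim h .
\end{equation}
It follows that $\mu_i=u\gamma_0^{z-1}+O(h)$ lies in $[\lo,\hi]$ for small $h_0$, and that $\lambda_0=u+O(h)$. By Lemma~\ref{l:id}, every law constructed belongs to $\mathcal P_M$, with effect $-\log\gamma_i$.

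\emph{Step 4: the hazards $\mu_0$ and $\mu_1$ are close.}
Let $\bar H_i$ be the prior mean of $H_i$. It also satisfies \eqref{e:Hb}. Define $\bar\mu_i$ by \eqref{e:mu} with $\bar H_i$ in place of $H_i$. Both $H_i-\bar H_i$ and its derivative are sums of $J$ independent centered terms of size $O(p)$. Hence
\begin{equation}\label{e:fluct}
\E\|\mu_i-\bar\mu_i\|_{L^2}^2\lesssim Jp^2=Bp\le h/n .
\end{equation}

To compare $\bar H_1$ with $\bar H_0$, replace $(\delta,\gamma_1)$ by $(0,\gamma_0)$ in the integrand of $H_1$, keeping $\eta$ fixed. This changes the integrand and its time derivative by $O(\Delta)$, and only on paths with a switch. It thus changes $\bar H_1$ and $\bar H_1'$ by $O(\Delta h)$. By the symmetry of $\xi_j$, the mean of $\E_{Q_z}\{1+\xi(\omega)\eta\}^{\gamma_0}$ under prior $i$ is $1+B\,\E_{\nu_i}(x\xi^2)\varphi(\eta)$. Equation \eqref{e:eta} now gives
\[
\bar H_1-\bar H_0=O(\Delta),\qquad
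\bar H_1'-\bar H_0'=u\Delta\,(1-h^2/t^2)_++O(\Delta h).
\]
By \eqref{e:Hb}, the second expansion also holds for $\bar H_1'/\bar H_1-\bar H_0'/\bar H_0$.

Substitute this in \eqref{e:mu}, using $\delta=\Delta$ if $z=1$ and $\gamma_1=\gamma_0(1-\Delta)$ if $z=0$. Since $\Delta\le h$, in both cases
\[
\gamma_0^{1-z}\{\bar\mu_1(t)-\bar\mu_0(t)\}=u\Delta\min(1,h^2/t^2)+O(\Delta h).
\]
Therefore
\begin{equation}\label{e:close}
\|\bar\mu_1-\bar\mu_0\|_{L^2}^2\lesssim\Delta^2h\le c_1^2/n .
\end{equation}

\emph{Step 5: total variation.}
Reveal each patient's entire path, which can only increase total variation. Write $\Pi(i,\mu)$ for the mixture of $n$-sample laws with prior $i$ in arm $z$ and hazard $\mu$ in arm $1-z$. By \eqref{e:pinsker}, \eqref{e:fluct} and convexity, $\Pi(i,\mu_i)$ is within $O(\sqrt h)$ of $\Pi(i,\bar\mu_i)$. By \eqref{e:close}, $\Pi(0,\bar\mu_0)$ is within $O(c_1)$ of $\Pi(0,\bar\mu_1)$.

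It remains to compare $\Pi(0,\bar\mu_1)$ with $\Pi(1,\bar\mu_1)$. Given the draws $(x_j,\xi_j)$, the two have the same likelihood. A patient outside the cells contributes a factor that does not depend on the draws. By \eqref{e:aff}, a patient in cell $j$ contributes a factor that is affine in $(x_j,x_j\xi_j)$. By Lemma~\ref{l:prior} and independence across cells, the two mixture densities agree on every sample with at most $d$ patients in each cell. The remaining samples have probability at most
\[
J\binom n{d+1}p^{d+1}\le\frac{nB(np)^d}{(d+1)!}\le\frac14 .
\]
The distance between $\Pi(0,\mu_0)$ and $\Pi(1,\mu_1)$ is thus at most $1/4+O(\sqrt{h_0}+c_1)$, which is at most $1/2$ for small $h_0$ and $c_1$. The two effects differ by $|\log(1+\delta)|\ge\Delta/2$. Since $\kappa\ge1/(2d^2)$, the proposition follows.
\end{proof}

\subsection{Completion of the proof}

Condition \eqref{e:adm} does not involve $h$. We claim that, whenever $(k,d)$ satisfies it,
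\begin{equation}\label{e:lowk}
R(n,M)\gtrsim d^{-2/(2k+3)}\sqrt{f_k/n}.
\end{equation}
Take $h=Kd^{4/(2k+3)}/f_k$, where $K\ge4$ is a constant chosen below. The right side of \eqref{e:lowk} equals $\sqrt{K/(nh)}$. If $h>h_0$, the claim follows from \eqref{e:par}.

Suppose that $h\le h_0$. By \eqref{e:fk} and $na_k^2\le M^{2k}$, we have $Mh/k\ge K\ge4$, and so $\ell\ge Mh/(2k)$. Also $Mq\ge(\rho/2)a_k^{1/k}$. Hence $B\ge(c_2h/k)^ka_k$ with $c_2=\rho/8$, and
\[
\frac{hB}{d^2}\sqrt{nh}\ \ge\ \Big(\frac{c_2}k\Big)^k\,\frac{h^{k+3/2}\sqrt n\,a_k}{d^2}
=(c_2K)^k(Kk)^{3/2}.
\]
With $K=1/c_2$ this is at least one. Proposition~\ref{p:low} then gives $R(n,M)\gtrsim(nh)^{-1/2}$, which is \eqref{e:lowk}.

Because $np\le1$, the choice $d=\lceil\log n\rceil$ satisfies \eqref{e:adm} for all $k$ and $M$ once $n$ is large. Since $2/(2k+3)\le2/5$, the bounds \eqref{e:par} and \eqref{e:lowk} give the general lower bound.

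In case (a), only indices with $f_k>1$ matter. These have $M^{2k}>n$, so $2k>\log\log n$ and $d^{2/(2k+3)}\lesssim1$.

In case (b), $F(n,M)=f_1=n^{1/5}$. For $k=1$ we have $np\le n^{-\zeta}$, so the constant $d=\lceil2/\zeta\rceil$ satisfies \eqref{e:adm} for large $n$. Here $h\asymp n^{-1/5}$ and $z=0$. The laws used allow at most one switch, from control to treatment.\qed

\section{Proof of Corollary~\ref{c:main}}

Part (iv) is case (b) of Theorem~\ref{t:main}. For part (iii), $f_k$ decreases in $k$ once $M^k\ge n$, so only boundedly many indices matter in \eqref{e:F}. The formula for $r(\alpha)$ follows.

For part (ii), note that $F(n,1)=1$. Let $M\ge2$ and $y=\log n/\log M\ge1$. Then
\[
f_k=k^{-1}M^{\min(y,\,2k-y)/(2k+3)}.
\]
If $k\le y/2$, then $f_k\le1$. If $k>y/2$, the exponent is at most $1/2$, so $f_k\le2\sqrt M/y$. For $k=\lceil y\rceil$ and $(\log M)^2\le\log n$,
\[
f_k\ge(2y)^{-1}M^{1/2-5/(4y+10)}\ge e^{-5/4}\sqrt M/(2y).
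\]
Hence $F(n,M)\asymp\max(1,\sqrt M\log M/\log n)$ in this range, and case (a) of Theorem~\ref{t:main} applies.

For part (i), observe that $\sqrt M\log M/\log n$ is bounded exactly when $M/(\log n/\log\log n)^2$ is bounded. Sufficiency thus follows from (ii). Conversely, if $\sqrt n\,R(n,M)$ is bounded, Theorem~\ref{t:main} shows that $F(n,M)/(\log n)^{4/5}$ is bounded. The function $F$ is nondecreasing in $M$, and at $M=\lfloor\exp\sqrt{\log n}\rfloor$ it grows faster than every power of $\log n$. Therefore $(\log M)^2\le\log n$ for large $n$, and (ii) gives necessity.\qed

\end{document}
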